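# Exact limits of scenario-based heuristics and bounds for the robust (minmax regret) assembly line worker assignment and balancing problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Line balancing; Robust optimization; Minmax regret; Scenario-based heuristics; Randomization

## Abstract

In the assembly line worker assignment and balancing problem, tasks and heterogeneous workers are assigned to stations so as to minimize the cycle time. Pereira (2018) studied its interval data minmax regret version and showed that the midpoint scenario gives no approximation guarantee. We determine what can be gained by replacing the midpoint with the best scenario, or the best probability distribution, for each instance. Suppose that each worker has at most $k\ge1$ uncertain task times.

For $k\ge 2$ and any $\varepsilon>0$, we construct an instance with two workers and $k+1$ tasks in which every solution that is optimal for some scenario, or optimal in expectation for some distribution, has at least $k-\varepsilon$ times the optimal regret. Conversely, every instance has a scenario whose optimal solutions are all within a factor $k$.

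We then consider the best lower bound obtained by averaging the regret over a distribution of scenarios, which equals the regret of the best randomized solution. It is always within a factor $k+1$ of the optimal regret, and this factor is tight when the number of workers is unrestricted. For linear objectives the two factors are 1 and 2. Both upper bounds hold under arbitrary precedence constraints, and both fail if only extreme scenarios are allowed.

## 1. Introduction

An assembly line divides the manufacture of a product among a sequence of stations. Its output is governed by the cycle time, that is, the largest amount of work given to a station. When workers differ in speed and skills, the assignment of tasks and the placement of workers must be decided together. Doing so with minimum cycle time is the assembly line worker assignment and balancing problem (ALWABP), introduced in Miralles et al. (2007). Without precedence constraints, it is makespan minimization on unrelated parallel machines.

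Task times are seldom known exactly. Pereira (2018) gives each pair of a worker and a task an interval of possible times, and seeks a solution whose largest deviation from the optimal cycle time is as small as possible. This minmax regret problem is denoted by MMR-ALWABP.

Two simple tools are common in minmax regret optimization. Solutions are found by solving the deterministic problem for selected scenarios, and lower bounds are found by averaging the regret over selected scenarios. This work determines the worst-case quality of both tools for the MMR-ALWABP when the scenarios are selected in the best possible way.

### 1.1. Related work

For linear objectives with interval costs, both tools are well understood; see Aissi et al. (2009) for a survey. The midpoint scenario gives a 2-approximation (Kasperski and Zieliński, 2006; Conde, 2010), and recent inapproximability results are given in Kasperski and Zieliński (2026). Moreover, every minmax regret solution is optimal for some extreme scenario, see Yaman et al. (2001) for spanning trees and Kasperski (2008) for the general case. A search over scenarios therefore loses nothing in principle.

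Lower bounds based on distributions of scenarios were developed in Chassein and Goerigk (2015) and Gilbert and Spanjaard (2017). The best such bound equals the regret of the best randomized solution. Mastin et al. (2015) proved that, for linear objectives with interval costs, it is at least half of the optimal regret.

Less is known for nonlinear objectives. Averbakh (2000) treats minimax problems of bottleneck type, and Goerigk et al. (2020) show that the midpoint fails for two-stage problems. For makespan objectives, Xu et al. (2013), Pereira (2018) and Gao et al. (2020) identify worst-case scenarios and design solution methods, while Józefczyk and Siepak (2013) compare a metaheuristic with the midpoint experimentally.

The closest result is Lemma 4 of Pereira (2018). It exhibits an instance with optimal regret zero in which one of the optimal midpoint solutions has positive regret. A solution with zero regret is optimal in every scenario, so this example leaves open whether another scenario, or another way of breaking ties, always succeeds. To our knowledge, no bounds on the best scenario or on the best distribution have been published for this problem or for unrelated machines.

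### 1.2. Contributions of this work

Let every worker have at most $k\geq 1$ uncertain task times. Table 1 lists the worst-case ratios, each being a supremum over instances with positive optimal regret.

**Table 1.** Worst-case ratios. The column for linear objectives is known, and the other two are proved in this work.

| Ratio | Linear objectives | MMR-ALWABP | MMR-ALWABP, extreme scenarios only |
|---|---|---|---|
| Regret of the best scenario-optimal solution to optimal regret | 1 | $k$ | unbounded |
| Optimal regret to best averaging bound | 2 | $k+1$ | unbounded |

The first row is a limit on every heuristic that returns an optimal solution of some scenario, however many scenarios it examines. The same limit applies to minimizing the expected cycle time under any distribution on the intervals. It is approached with two workers, and in terms of the number $n\ge2$ of tasks the exact ratio is $n-1$.

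The second row is a limit on averaging bounds. It also says that randomizing among line balances can divide the regret by almost $k+1$, and never by more. None of these results depends on a complexity assumption.

### 1.3. Paper outline

Section 2 describes the problem and the scenarios used in the proofs. Section 3 studies scenario-based heuristics, and Section 4 studies averaging bounds. Section 5 considers the restriction to extreme scenarios, and Section 6 gives some conclusions.

## 2. Problem description

We are given a set $T$ of tasks with precedence constraints, a set $W$ of workers, and one station per worker. Some workers may be unable to perform some tasks. A solution $\mathbf x$ partitions $T$ into possibly empty sets $x_w$, $w\in W$. It is feasible if each worker can perform the assigned tasks and the workers can be ordered along the line so that the precedence constraints hold. The set $\mathcal X$ of feasible solutions is assumed to be nonempty. Our upper bounds use no other property of $\mathcal X$.

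The time of task $t$ for worker $w$ lies in an interval $[p^-_{wt},p^+_{wt}]$ of nonnegative numbers, with width $\delta_{wt}=p^+_{wt}-p^-_{wt}$. Let $U_w=\{t:\delta_{wt}>0\}$. Throughout, $k\ge1$ is an integer with $|U_w|\le k$ for every $w$.

A scenario $f$ selects a value $f_{wt}$ from each interval, and $P$ is the set of scenarios. A scenario is *extreme* if it selects only endpoints. For $X\subseteq T$ we write $f_w(X)=\sum_{t\in X}f_{wt}$, and similarly for other vectors. The cycle time, the optimal cycle time and the regret are

$$c(\mathbf x,f)=\max_{w\in W}f_w(x_w),\qquad c^*(f)=\min_{\mathbf x\in\mathcal X}c(\mathbf x,f),\qquad r(\mathbf x,f)=c(\mathbf x,f)-c^*(f).$$

The maximum regret of $\mathbf x$ is $R(\mathbf x)=\max_{f\in P}r(\mathbf x,f)$. The MMR-ALWABP asks for a solution attaining $R^*=\min_{\mathbf x\in\mathcal X}R(\mathbf x)$.

We write $[a]_+=\max\{a,0\}$, and repeatedly use the elementary inequality

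$$\sum_i[a_i-\gamma]_+\le\Big[\sum_i a_i-\gamma\Big]_+\qquad\text{for }\gamma\ge0\text{ and }a_i\ge0.\tag{1}$$

Let $f^{\mathbf x,w}$ be the scenario in which worker $w$ takes the upper time for each task in $x_w$, and all other times are at their lower bounds. The following result is Lemma 3 of Pereira (2018), in the form needed here.

**Lemma 1.** *For every $\mathbf x\in\mathcal X$ there is a worker $w$ such that $c(\mathbf x,f^{\mathbf x,w})=p^+_w(x_w)$ and $R(\mathbf x)=r(\mathbf x,f^{\mathbf x,w})$.*

**Proof.** Take a scenario $f$ with $r(\mathbf x,f)=R(\mathbf x)$ and a worker $w$ whose load is $c(\mathbf x,f)$. Raising the times of $w$ on $x_w$ to their upper bounds increases this load by at least as much as it increases $c^*$. Lowering all other times leaves the load unchanged and does not increase $c^*$. Hence

$$R(\mathbf x)\le p^+_w(x_w)-c^*(f^{\mathbf x,w})\le r(\mathbf x,f^{\mathbf x,w})\le R(\mathbf x),$$

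and equality holds throughout. □

Our upper bounds use a different family of scenarios. For a solution $\mathbf x$, let $\lambda=c(\mathbf x,p^-)$, and define the *surplus* of worker $w$ as

$$s_w=[p^+_w(x_w)-\lambda]_+ .$$

Since $p^-_w(x_w)\le\lambda$, we have $s_w\le\delta_w(x_w)$. A scenario $f=p^+-d$ is *levelled for* $\mathbf x$ if, for every worker $w$,

$$d_{wt}=0\ \text{ for }t\notin x_w,\qquad d_w(x_w)=s_w.\tag{2}$$

In such a scenario, worker $w$ has load $\min\{p^+_w(x_w),\lambda\}$, and $c(\mathbf x,f)=\lambda$.

Choosing $d$ amounts to dividing $s_w$ among tasks with claims $\delta_{wt}$. We borrow two classical rules for such divisions: constrained equal awards (see Aumann and Maschler, 1985) in Section 3, and random arrival (O'Neill, 1982) in Section 4.

## 3. Applicability of the best scenario as an approximation

For a probability distribution $\pi$ on $P$, a solution is *$\pi$-optimal* if it minimizes $\mathbb E_{f\sim\pi}\,c(\mathbf x,f)$. Task times may be correlated under $\pi$. Solving a single scenario is the special case in which $\pi$ is a point mass.

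### 3.1. An instance on which every distribution fails

**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon\le1$. There is an instance with two workers, $k+1$ tasks, $k$ uncertain times, and no precedence constraints or incompatibilities, such that $R^*=1$ and, for every distribution $\pi$ on $P$, every $\pi$-optimal solution has maximum regret at least $k-\varepsilon$.*

**Proof.** Let $\Delta=k-\varepsilon\ge1$, $H=k^2+k$ and $\lambda=kH+(k-1)\Delta$. The tasks are $t_0,\dots,t_k$, with the following times.

| | $t_0$ | $t_1,\dots,t_k$ |
|---|---|---|
| Worker 1 | $H+\Delta-1$ | $[H,\,H+\Delta]$ |
| Worker 2 | $\lambda$ | $\lambda-1$ |

Let $\mathbf x^i$ be the solution in which worker 2 performs only $t_i$. Describe a scenario by $d_i=H+\Delta-f_{1t_i}\in[0,\Delta]$ for $i=1,\dots,k$, and put $D=\sum_i d_i$. Then

$$c(\mathbf x^0,f)=\lambda+[\Delta-D]_+,\qquad c(\mathbf x^i,f)=\lambda-1+[\Delta-D+d_i]_+\quad(i\ge1).\tag{3}$$

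These values are at most $\lambda+\Delta\le kH+k^2$. In any other solution, worker 1 performs all tasks or worker 2 performs at least two. Its cycle time is then at least $(k+1)H=kH+k^2+k$, so its regret is at least $k$ in every scenario.

By (3), $c(\mathbf x^i,f)\ge c(\mathbf x^0,f)-1$ for $i\geq1$, with equality when $D=0$. Hence $R(\mathbf x^0)=1$.

For $i\ge1$, take $d_i=\Delta$ and $d_l=0$ for $l\ne i$. Then $\mathbf x^i$ has cycle time $\lambda-1+\Delta$, while $\mathbf x^l$ has cycle time $\lambda-1$ for any $l\notin\{0,i\}$. Thus every solution other than $\mathbf x^0$ has maximum regret at least $\Delta$, and $R^*=1$.

It remains to show that $\mathbf x^0$ is never $\pi$-optimal. In every scenario,

$$\frac1k\sum_{i=1}^k[\Delta-D+d_i]_+\le[\Delta-D]_++\frac{\Delta}{k}.\tag{4}$$

Indeed, if $D\le\Delta$, the left side equals $\Delta-D+D/k$. If $D>\Delta$, apply (1) with $\gamma=D-\Delta$. From (3) and (4),

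$$\frac1k\sum_{i=1}^k c(\mathbf x^i,f)\le c(\mathbf x^0,f)-\frac{\varepsilon}{k}\qquad\text{for all }f\in P.$$

Taking expectations under any $\pi$, some $\mathbf x^i$ with $i\ge1$ has a strictly smaller expected cycle time than $\mathbf x^0$. □

Note that ties play no role in this example. Also, $H$ may be increased freely, so the intervals can be made arbitrarily narrow relative to the task times.

### 3.2. A scenario that attains the ratio

For a solution $\mathbf x$ and each worker $w$, choose $h_w\ge0$ with $\sum_{t\in x_w}\min\{\delta_{wt},h_w\}=s_w$. Such a value exists by continuity. Setting $d_{wt}=\min\{\delta_{wt},h_w\}$ for $t\in x_w$ in (2) defines the *evenly levelled scenario* of $\mathbf x$.

**Theorem 2.** *Suppose that every worker has at most $k\geq1$ uncertain times. If $\mathbf y$ is optimal for the evenly levelled scenario of $\mathbf x\in\mathcal X$, then $R(\mathbf y)\le kR(\mathbf x)$.*

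**Proof.** Let $f=p^+-d$ be this scenario, $\rho=R(\mathbf x)$ and $\lambda=c(\mathbf x,p^-)$. We have $c(\mathbf y,f)\le c(\mathbf x,f)=\lambda$. Moreover,

$$c^*(g)\ge c^*(p^-)\ge\lambda-\rho\qquad\text{for all }g\in P.\tag{5}$$

Fix a worker $w$ and a scenario $g$, and write $X=x_w$, $Y=y_w$, $s=s_w$ and $h=h_w$. It suffices to prove that $g_w(Y)-c^*(g)\le k\rho$. The inequality $f_w(Y)\le\lambda$ reads

$$p^+_w(Y)\le\lambda+d_w(X\cap Y).\tag{6}$$

If $s=0$, then (5) and (6) give $g_w(Y)-c^*(g)\le\rho$. Assume that $s>0$, so that $f_w(X)=\lambda$ and $p^+_w(X)=\lambda+s$. We distinguish two cases.

1. *Every $t\in X\setminus Y$ has $d_{wt}=\delta_{wt}$.* Then $f_w(Y)\le f_w(X)$ becomes $p^+_w(Y\setminus X)\le p^-_w(X\setminus Y)$. Hence $g_w(Y)\le g_w(X)\le c^*(g)+\rho$.

2. *Some $t\in X\setminus Y$ has $d_{wt}=h<\delta_{wt}$.* This task belongs to $U_w$ and not to $Y$, so
$$d_w(X\cap Y)\le s-h\qquad\text{and}\qquad d_w(X\cap Y)\le(k-1)h.$$
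Consider the scenario $f^{\mathbf x,w}$, in which $\mathbf x$ has cycle time at least $\lambda+s$. In $\mathbf y$, worker $w$ has load at most $\lambda+s-h$ by (6). All other workers have their lower times, so their loads are at most $c(\mathbf y,f)\le\lambda\le\lambda+s-h$. Therefore $\rho\ge h$. By (5) and (6),
$$g_w(Y)-c^*(g)\le\lambda+(k-1)h-(\lambda-\rho)\le k\rho.\qquad\square$$

**Corollary 1.** *Consider the ratio $\min\{R(\mathbf y):\mathbf y\text{ is optimal for some scenario}\}/R^*$ on instances with $R^*>0$. Its supremum is $k$ over instances with at most $k\geq1$ uncertain times per worker, and $n-1$ over instances with $n\ge2$ tasks. The same holds if $\mathbf y$ ranges over all solutions that are $\pi$-optimal for some $\pi$.*

**Proof.** The ratio is at least 1, and Theorem 1 gives the lower bounds for $k\ge2$ and $n\ge3$. Theorem 2, applied to a minmax regret solution, gives the upper bound $k$.

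In case 2 of its proof we have $0<s<\delta_w(X)$, so $p^-_w(X)<\lambda$ and some other worker has a task. Thus $|X|\le n-1$ and $d_w(X\cap Y)\le(n-2)h$, which gives the upper bound $n-1$. □

Note that the good scenario is built from a minmax regret solution. Theorem 2 shows that Theorem 1 cannot be strengthened, but it is not an approximation algorithm.

## 4. Averaging bounds and randomized solutions

Every distribution $\pi$ on $P$ gives a lower bound on $R^*$, namely

$$LB(\pi)=\min_{\mathbf x\in\mathcal X}\mathbb E_{f\sim\pi}\,r(\mathbf x,f).$$

A *randomized solution* is a distribution $\mu$ on $\mathcal X$, and its maximum regret is $R(\mu)=\max_{f\in P}\mathbb E_{\mathbf x\sim\mu}\,r(\mathbf x,f)$. If changeovers are ignored, it can be read as a rotation plan in which a fraction $\mu(\mathbf x)$ of the units is produced with balance $\mathbf x$.

Since $\mathcal X$ is finite, $P$ is compact and $r$ is continuous, the minimax theorem gives

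$$R^{\mathrm{rand}}:=\min_\mu R(\mu)=\max_\pi LB(\pi).$$

Two workers already give $R^*\ge kR^{\mathrm{rand}}$ for $k\geq2$. In the instance of Theorem 1, forbid worker 2 to perform $t_0$. Then $R^*\ge\Delta$ and $c^*(f)\ge\lambda-1+[\Delta-D]_+$. By (4), the uniform distribution on $\mathbf x^1,\dots,\mathbf x^k$ has maximum regret at most $\Delta/k$. We now show that the exact ratio for an unrestricted workforce is $k+1$.

### 4.1. Instances with ratio close to $k+1$

We first show that an instance can be specified by listing its relevant solutions. Let $W_0$ be a nonempty set of workers with disjoint task sets $U_w$, where each task $t$ has a time $f_t\in[0,\delta_t]$. A *pattern* $a$ gives each $w\in W_0$ a set $X_{aw}\subseteq U_w$ and a real offset $o_{aw}$. Its cost is

$$c_a(f)=\max_{w\in W_0}\Big(o_{aw}+\sum_{t\in X_{aw}}f_t\Big).$$

**Lemma 2.** *For every finite nonempty family of patterns there are a constant $H$ and an instance without precedence constraints, whose only uncertain times are the times $f_t$ of each $w\in W_0$ on $U_w$, such that:*

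*(a) for every pattern $a$, some solution has cycle time $H+c_a(f)$ for all $f$;*

*(b) for every solution $\mathbf x$, some pattern $a$ satisfies $c(\mathbf x,f)\ge H+c_a(f)$ for all $f$.*

**Proof.** By adding a common constant, we may assume that all offsets are nonnegative. Let $K=1+\max_{a,f}c_a(f)$ and $H=K(|W_0|+\sum_w|U_w|)$. Add a worker $A_a$ for each pattern $a$, and a worker $B_t$ for each $t\in\bigcup_wU_w$. The tasks are listed below, and all unlisted pairs of a worker and a task are incompatible.

- Each $w\in W_0$ has a private task with time $H$.
- Task $t\in U_w$ takes $f_t$ for $w$, and $H$ for $B_t$.
- A single *selector* task takes $H$ for each $A_a$.
- For every $a$ and $w\in W_0$, a *marker* $(a,w)$ takes $K$ for $A_a$, and $o_{aw}$ for $w$.
- For every $a$ and $t\in\bigcup_wX_{aw}$, a marker $(a,t)$ takes $K$ for $A_a$, and $H$ for $B_t$.

For (a), give the selector to $A_a$ and each marker of $a$ to its other compatible worker. Leave the markers of every other pattern $a'$ with $A_{a'}$. Give $t\in U_w$ to $w$ if $t\in X_{aw}$, and to $B_t$ otherwise. All added workers have load at most $H$, and the cycle time is $H+c_a(f)$.

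For (b), let $A_a$ be the worker who performs the selector. If $A_a$ also performs a marker, or some $B_t$ performs two tasks, the cycle time is at least $H+K>H+c_a(f)$. Otherwise, each $w\in W_0$ performs its private task, the marker $(a,w)$ and all of $X_{aw}$. □

Consequently, $c^*(f)=H+\min_ac_a(f)$, and both $R^*$ and $R^{\mathrm{rand}}$ can be computed from the patterns alone.

**Theorem 3.** *For all integers $k\ge1$ and $m\ge2$ there is an instance without precedence constraints, with at most $k$ uncertain times per worker and $R^*>0$, such that*

$$R^*\ge\frac{m}{m+1}\,(k+1)\,R^{\mathrm{rand}}.$$

**Proof.** For $k=1$, take a single task with time $[0,2]$ for one worker and time 1 for another. Both solutions have maximum regret 1, and their uniform mixture has maximum regret $1/2$.

Let $k\ge2$ and $\beta=1/k$. We apply Lemma 2. Each worker $w=1,\dots,m$ has $k$ uncertain times $f_{w1},\dots,f_{wk}\in[0,1]$, whose sum is denoted by $\sigma_w$. One further worker has a single uncertain time $f_0\in[0,k+1]$, and another has none. The patterns are $x_{wi}$ and $z_w$, for $w\le m$ and $i\le k$, with costs

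$$c_{x_{wi}}(f)=\max\Big\{k-1,\ \ \sigma_w-f_{wi}+1,\ \ \max_{v\ne w}\sigma_v,\ \ 0\Big\},$$

$$c_{z_w}(f)=\max\Big\{k-1-\beta,\ \ \sigma_w-\beta,\ \ \max_{v\ne w}\sigma_v+1-\beta,\ \ f_0\Big\}.$$

We first bound $R^*$. Set $f_{wl}=1$ for $l\ne i$, and all other uncertain times to 0. Then $x_{wi}$ costs $k$ and $z_w$ costs $k-1-\beta$. Next set $f_0=k+1$, and all other uncertain times to 0. Then $z_w$ costs $k+1$ and $x_{wi}$ costs $k-1$. Hence $R^*\ge1+\beta$.

Now let $\mu$ be uniform on the $mk$ patterns $x_{wi}$. Fix a scenario and put $b=\max\{k-1,\max_v\sigma_v\}$. Since $f_{wi}\le1$, pattern $x_{wi}$ costs $b+e_{wi}$, where

$$e_{wi}=[(1-f_{wi})-(b-\sigma_w)]_+ .$$

By (1), for every $w$,

$$\sum_{i=1}^k e_{wi}\le[k-b]_+\le1.\tag{7}$$

If no pattern costs less than $b$, then (7) shows that the expected regret of $\mu$ is at most $\beta$.

Otherwise, some $z_w$ is optimal, with cost $b-\theta$ and $\theta>0$. The formula for its cost gives $\theta\le\beta$, and also $\sigma_v+1-\beta\le b-\theta$ for all $v\ne w$. Therefore $e_{vi}\le\beta-\theta$ for all $v\ne w$ and all $i$. Using (7) for worker $w$, the expected regret of $\mu$ is at most

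$$\theta+(\beta-\theta)+\frac1{mk}=\beta\Big(1+\frac1m\Big).$$

Thus $R^{\mathrm{rand}}\le\beta(m+1)/m$, and the result follows from $(1+\beta)/\beta=k+1$. □

### 4.2. A matching upper bound

For a solution $\mathbf y$, define its *randomly levelled scenario* $\varphi^{\mathbf y}$ as follows. Start from $p^+$. For each worker $w$, put the tasks of $y_w\cap U_w$ in a uniformly random order. Lower their times to the lower bounds one after another, and stop, possibly in the middle of an interval, when the total reduction equals the surplus of $w$ in $\mathbf y$.

The next lemma shows that, if $\mathbf x$ has a large maximum regret, then either $\varphi^{\mathbf y}$ reveals part of it or $\mathbf y$ itself performs badly in one of two scenarios.

**Lemma 3.** *Suppose that every worker has at most $k\geq1$ uncertain times. For every $\mathbf x\in\mathcal X$ there are scenarios $g,g'$ and an integer $j\in\{0,\dots,k-1\}$ such that, for all $\mathbf y\in\mathcal X$,*

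$$R(\mathbf x)\le r(\mathbf y,g)+(k-j-1)\,r(\mathbf y,g')+(j+1)\,\mathbb E\,r(\mathbf x,\varphi^{\mathbf y}).\tag{8}$$

**Proof.** Let $w$ be the worker given by Lemma 1, and put

$$X=x_w,\qquad L=p^+_w(X),\qquad g=f^{\mathbf x,w},\qquad j=\min\{|X\cap U_w|,\,k-1\}.$$

Let $g'$ set all times of worker $w$ to their upper bounds and all other times to their lower bounds. The loads of $\mathbf x$ are the same under $g$ and $g'$, so $c(\mathbf x,g)=c(\mathbf x,g')=L$.

Fix $\mathbf y$, and write

$$Y=y_w,\qquad B=(Y\setminus X)\cap U_w,\qquad \lambda=c(\mathbf y,p^-),\qquad \gamma=p^+_w(Y)-L.$$

Let $Q=R(\mathbf x)-r(\mathbf y,g)=L-c(\mathbf y,g)$. We have $c(\mathbf y,g)\ge\lambda$ and $c(\mathbf y,g)\ge g_w(Y)=L+\gamma-\delta_w(B)$. Also, $c(\mathbf y,g')\ge L+\gamma$ and $c^*(g')\le L$. Hence

$$Q\le L-\lambda,\qquad Q\le\delta_w(B)-\gamma,\qquad \gamma\le r(\mathbf y,g').\tag{9}$$

With $G=\mathbb E\,r(\mathbf x,\varphi^{\mathbf y})\geq 0$, inequality (8) is equivalent to

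$$(j+1)\,G\ge Q-(k-j-1)\,r(\mathbf y,g').\tag{10}$$

Write $\varphi^{\mathbf y}=p^+-d$, and let $s=[L+\gamma-\lambda]_+$ be the surplus of $w$ in $\mathbf y$. Since $c^*(\varphi^{\mathbf y})\le c(\mathbf y,\varphi^{\mathbf y})=\lambda$,

$$r(\mathbf x,\varphi^{\mathbf y})\ge[L-d_w(X\cap Y)-\lambda]_+ .$$

If $s=0$, this gives $G\ge L-\lambda\ge Q$, and (10) holds. Assume that $s>0$. Then $d_w(X\cap Y)=s-d_w(B)$, so

$$r(\mathbf x,\varphi^{\mathbf y})\ge[d_w(B)-\gamma]_+ .\tag{11}$$

If $B=\emptyset$, then (9) and (11) give $G\ge-\gamma\ge Q$, and again (10) holds.

Assume that $B\ne\emptyset$. Then $j=|X\cap U_w|$ and $|B|\le k-j$. Let $A=\min\{s,\delta_w(B)\}$, which is at least $Q+\gamma$ by (9). Fix numbers $a_t\in[0,\delta_{wt}]$, $t\in B$, with sum $A$.

Let $B'$ be the set of tasks in $B$ that precede every task of $X\cap Y\cap U_w$ in the random order. Each $t\in B$ belongs to $B'$ with probability

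$$\frac1{|X\cap Y\cap U_w|+1}\ge\frac1{j+1}.$$

As $B'$ is an initial segment of the order,

$$d_w(B)\ge\min\{s,\delta_w(B')\}\ge\sum_{t\in B'}a_t.\tag{12}$$

We distinguish two cases.

1. If $\gamma\le0$, then (11) and (12) give $G\ge A/(j+1)-\gamma$. Hence $(j+1)G\ge A-\gamma\ge Q$.

2. If $\gamma>0$, then (1), (11) and (12) give $r(\mathbf x,\varphi^{\mathbf y})\ge\sum_{t\in B'}[a_t-\gamma]_+$. Taking expectations,
$$(j+1)G\ge\sum_{t\in B}[a_t-\gamma]_+\ge A-|B|\gamma\ge Q-(k-j-1)\gamma .$$

In both cases (10) follows, using $\gamma\le r(\mathbf y,g')$ in the second. □

**Theorem 4.** *Suppose that every worker has at most $k\geq1$ uncertain times. The support of every randomized solution $\mu$ contains a solution $\mathbf x$ with $R(\mathbf x)\le(k+1)R(\mu)$.*

**Proof.** Let $\pi$ be the distribution of $\varphi^{\mathbf y}$ when $\mathbf y$ is drawn from $\mu$. If $\mathbf x\sim\mu$ and $f\sim\pi$ are independent, then $\mathbb E\,r(\mathbf x,f)\le R(\mu)$. Hence some $\mathbf x$ in the support of $\mu$ satisfies $\mathbb E_{f\sim\pi}\,r(\mathbf x,f)\le R(\mu)$.

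Apply Lemma 3 to this $\mathbf x$, and average (8) over $\mathbf y\sim\mu$. Since $g$, $g'$ and $j$ do not depend on $\mathbf y$,

$$R(\mathbf x)\le\big(1+(k-j-1)+(j+1)\big)R(\mu)=(k+1)R(\mu).\qquad\square$$

**Corollary 2.** *Over instances with $R^*>0$, any number of workers, and at most $k\geq1$ uncertain times per worker, the supremum of $R^*/R^{\mathrm{rand}}$ is $k+1$.*

**Proof.** Combine Theorem 4 with Theorem 3 as $m\to\infty$. □

## 5. The restriction to extreme scenarios

By Lemma 1, extreme scenarios suffice to evaluate the maximum regret of a solution, and the exact formulation in Pereira (2018) uses no others. Levelled scenarios are generally not extreme. The next result shows that non-extreme scenarios are needed in both upper bounds.

**Theorem 5.** *For every integer $m\ge2$, each of the following occurs in an instance with $k=1$, $R^*=1$ and no precedence constraints:*

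*(a) every solution that is optimal for an extreme scenario has maximum regret at least $m$;*

*(b) every distribution $\pi$ on the extreme scenarios has $LB(\pi)\le1/m$.*

**Proof.** For (a), apply Lemma 2 to a single uncertain time $f\in[0,2m]$ and three patterns with costs

$$\max\{m,\ f\},\qquad\max\{m-1,\ f+m-1\},\qquad\max\{2m-1,\ f-1\}.$$

The costs are $(m,\,m-1,\,2m-1)$ at $f=0$, and $(2m,\,3m-1,\,2m-1)$ at $f=2m$. The first pattern never exceeds either of the others by more than 1, so its maximum regret is 1. The other two have maximum regret at least $m$, and only they are optimal at an endpoint. If a solution is optimal at an endpoint, so is the pattern given for it by Lemma 2(b). The solution therefore has maximum regret at least $m$.

For (b), take workers $w=1,\dots,m$, each with a private task of time $[0,w]$. Add one task that takes time 1 for every worker. There are $m$ solutions, one for each placement of this task, and no regret exceeds 1.

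If all private times are 0, all solutions are optimal. In any other extreme scenario, let $w$ be the largest index whose private time is at its upper bound. The cycle time is $w+1$ if worker $w$ performs the common task, and $w$ otherwise. Hence every solution has maximum regret 1, while the $m$ regrets sum to at most 1 in each extreme scenario. Under any $\pi$ on these scenarios, some solution has expected regret at most $1/m$. □

## 6. Conclusions

This work determines how far the midpoint heuristic for the MMR-ALWABP can be improved by a better choice of scenarios. With at most $k$ uncertain times per worker, the conclusions are the following.

- The best scenario, and likewise the best distribution, has worst-case ratio exactly $k$. A method whose guarantee is independent of the number of tasks must therefore be able to return solutions that are optimal for no scenario and no distribution.
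- The best averaging bound has worst-case ratio exactly $k+1$ for an unrestricted workforce. Rotation among line balances can thus reduce the regret far more than the factor 2 possible for linear objectives.
- Neither guarantee holds for extreme scenarios alone, even when $k=1$.

Two questions remain open. For a fixed number of at least two workers and $k\geq 2$, our results only place the second ratio between $k$ and $k+1$. Also, both upper bounds use the fact that the times of different workers vary separately. They do not cover simple assembly lines, in which a task has the same uncertain time at every station.
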